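# Interaction-induced delocalization of two particles in the Anderson–Hubbard chain at weak disorder and weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two particles on a chain with independent Gaussian site energies and a constant Hubbard interaction $U$. The sample length is a fixed but arbitrarily large multiple of the one-particle localization length $L_1$. We take the limit of weak disorder at fixed $U^2L_1$ and then let this parameter grow, averaging $U$ over a dyadic interval. We study pair states whose one-particle energies lie in a compact part of the lowest quarter of the band and differ by at most order $|U|$. For these states we prove that the time-averaged density matrix forgets, in trace norm, where the particles started. The eigenfunctions that carry them therefore extend over the whole sample. No random matrix assumption is made. The proof gives no rate for the enhancement of the localization length.

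## I. Introduction

A diagonal matrix with independent entries, perturbed by a Gaussian random matrix, describes the onset of level mixing in many quantum systems. Guhr and Müller-Groeling [1] analyzed the scales of this crossover. One of their motivations was a problem in which the matrix model is a substitute for the true Hamiltonian: two interacting particles in a disordered chain.

Following work of Dorokhov [2] on bound pairs, Shepelyansky [3] predicted that a contact interaction of either sign lets two particles travel a distance $L_2$ with $L_2/L_1\propto U^2L_1$. Imry [4] obtained the same law from block scaling, while von Oppen, Wettig and Müller [5] found numerically a law linear in $|U|$. The analytical treatments [3,6] replace the interaction matrix elements between localized states by independent random variables. Ponomarev and Silvestrov [7] showed that this replacement is seriously wrong at weak disorder, because collisions almost conserve momentum. The existence and size of the effect have been disputed [8,9], although large-scale numerics support it [10]. Rigorous work on several particles has established localization [11]. We know of no proof of the enhancement in the original model, with independent site energies and a nonrandom interaction.

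The purpose of this paper is to give such a proof in a scaling regime. In a sample of any fixed number of localization lengths, pairs of particles with nearly equal energies become delocalized once $U^2L_1$ is large. The disorder is sent to zero first, $U$ is averaged over an interval, and the energies are restricted to part of the band. We state the result and outline the method in Sec. II. Section III treats the spectrum without interaction. In Sec. IV we show that a pair level behaves like an independent level added to the interacting system. We complete the proof in Sec. V and discuss the result in Sec. VI.

## II. Model and Outline of Method

We formulate the theorem in Sec. II A, describe the mechanism and its sources in Sec. II B, and collect identities in Sec. II C.

### A. Model and result

On the sites $1,\dots,N-1$, with Dirichlet conditions, let
$$(h\psi)(x)=-\psi(x+1)-\psi(x-1)+\sigma N^{-1/2}V_x\psi(x).$$
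The $V_x$ are independent standard Gaussians and $\sigma>0$ is fixed. At energy $-2\cos k$ the localization length is $L_1=8N\sin^2k/\sigma^2$ to leading order, so large $\sigma$ means a strongly localized sample. The Hamiltonian
$$H=h\otimes1+1\otimes h+U\sum_x|xx\rangle\langle xx| \tag{2.1}$$
acts on symmetric functions. We take
$$U=\pm u/\sqrt N,\qquad u\text{ uniform on }[\lambda,2\lambda]\text{ and independent of }V.$$
Thus $U$ is the same on all sites, and $U^2L_1\asymp\lambda^2/\sigma^2$.

Let $E_1<E_2<\dots$ be the eigenvalues of $h$, with normalized eigenfunctions $\psi_a$, $\psi_a(1)>0$. Put $k_a=\pi a/N$, and let $\varrho_a=\sum_x\psi_a(x)^2\delta_{x/N}$ be the density profile. A *level* is a pair $j=(a,b)$ with $a\le b$. We write $e_j$ for the normalized symmetric product of $\psi_a$ and $\psi_b$. Fix a compact interval $I\subset(0,\pi/3)$ of positive length, and let
$$\mathcal S=\{(a,b):\ k_a\in I,\ 0<b-a\le\lambda\sqrt N\}.$$

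Initial positions are selected by a weakly continuous function $f$ of two probability measures on $[0,1]$, with $0\le f\le1$. Put $f_j=f(\varrho_a,\varrho_b)$, $q_j=f_j-\mathbb Ef_j$, and
$$q=\sum_{j\in\mathcal S}q_j\,e_je_j^*,\qquad \bar q_\tau=\frac1\tau\int_0^\infty e^{-t/\tau}e^{-itH}q\,e^{itH}\,dt .$$
So $q$ is the difference between an ensemble selected by position and one that is not. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

**Theorem.** *For every $\sigma$, $I$ and $f$ as above, and either sign of $U$,*
$$\lim_{\gamma\to0}\ \limsup_{\lambda\to\infty}\ \limsup_{N\to\infty}\ \frac1{|\mathcal S|}\,\mathbb E\sup_{\tau\ge N^{3/2}/(\gamma\lambda)}\|\bar q_\tau\|_1=0. \tag{2.2}$$

Two consequences hold in the same limit.

*Eigenfunctions.* Any orthonormal eigenbasis of $H$ satisfies $\sum_\Psi|\langle\Psi,q\Psi\rangle|\le\|\bar q_\tau\|_1$. Hence
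$$\frac1{|\mathcal S|}\,\mathbb E\sum_\Psi\Big|\sum_{j\in\mathcal S}(f_j-\mathbb Ef_j)\,|\langle e_j,\Psi\rangle|^2\Big|\to0 .$$
An eigenfunction, sampled according to its weight on $\mathcal S$, is thus composed of product states from all parts of the sample.

*Transport.* Let $f\not\equiv0$ select pairs concentrated near the left end, and draw the sample and the initial state with weight $f_j$. The mean of $f_j$ over $\mathcal S$ stays positive by Lemma 1 below. The ensemble $\sum_j(\mathbb Ef_j)e_je_j^*$ is reflection symmetric in law. Therefore the time-averaged mean of $(x_1+x_2)/2N$ tends to $1/2$, however large $\sigma$ is. At $U=0$ the pair does not move.

### B. On the mechanism and earlier work

The levels in $\mathcal S$ have spacing of order $N^{-3/2}$ at fixed $\lambda$. Their matrix elements are of order $uN^{-3/2}/R$, where $R/N$ is the mismatch of total momentum. This decay is due to Ponomarev and Silvestrov [7]. They argued, following Levitov [12], that it produces resonances on every dyadic scale of $R$. We prove that these resonances destroy every product state. We then show that a state which has lost its identity has also lost its position.

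The argument uses spectral averaging and rank-one perturbations in the spirit of Simon and Wolff [13] and of Jakšić and Last [14]. Counting resonances to prove delocalization was developed by Aizenman and Warzel [15]. The one-particle scaling limit is that of Kritchevski, Valkó and Virág [16], and the eigenfunction law is obtained as by Rifkind and Virág [17]. We decorrelate levels by a Jacobian argument like that of Klopp [18]. The result of Sec. IV is an asymptotic form of Mecke's formula for Poisson processes [19].

### C. Contact Green function

We write the proof for $U>0$; the sign plays no role. Constants may depend on $\sigma$, $I$ and $f$. The notation $X\prec Y$ means that $\mathbb P(|X|>N^\delta Y)\le N^{-D}$ for all $\delta,D>0$ and large $N$. A random $o(1)$ tends to zero in probability as $N\to\infty$.

Let $E=-4\cos k$ be uniform on $J=\{-4\cos k:k\in I\}$ and independent of $V,u$. Put
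$$v=2\sin k,\qquad\alpha=\sigma/v,\qquad m_E=2Nk/\pi .$$
Let $\Phi$ be $\sqrt N$ times the restriction to $x_1=x_2$. For $l=(c,d)$ put $\phi_l=\Phi e_l$ and $\varepsilon_l=N^{3/2}(E_c+E_d-E)$. On the unfolded scale,
$$\mathsf H=N^{3/2}(H-E)=\sum_l\varepsilon_le_le_l^*+u\Phi^*\Phi .$$
Let $G=(\mathsf H-z)^{-1}$, with $\eta=\operatorname{Im}z$, and let $G_0$ be its value at $u=0$. As in [5], define
$$g=\Phi G_0\Phi^*,\qquad T=(u^{-1}+g)^{-1},\qquad M=G_0\Phi^*T=uG\Phi^* .$$
Then
$$Ge_l=\frac{e_l-M\phi_l}{\varepsilon_l-z},\qquad \eta M^*M=-\operatorname{Im}T. \tag{2.3}$$
These formulas hold for any finite collection of energies $\varepsilon_l$ and real vectors $\phi_l$. If some levels $j$ are removed, and $\circ$ marks the remaining system, the Schur complement formula gives
$$G=G^\circ+\sum_{j,j'}w_j(\mathsf A^{-1})_{jj'}w_{j'}^T,\qquad w_j=e_j-M^\circ\phi_j,\qquad \mathsf A_{jj'}=(\varepsilon_j-z)\delta_{jj'}+\langle\phi_j,T^\circ\phi_{j'}\rangle. \tag{2.4}$$

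We use the matrix form of Kolmogorov's weak-type inequality [20]. Let $F$ be the Cauchy transform of a matrix measure whose total variation in trace norm is $\mathsf V$, and let $s_i$ denote singular values. Then
$$\int\#\{i:s_i(F(x+i\eta))>t\}\,dx\le C\mathsf V/t \tag{2.5}$$
with an absolute constant.

Since $\operatorname{Im}g\ge0$, the function $-T$ of the variable $u^{-1}$ is the Cauchy transform of a positive matrix measure of total mass $1$. For vectors independent of $u$, this gives
$$\mathbb E_u\,\eta\|M\varphi\|^2\le C\lambda\|\varphi\|^2,\qquad \mathbb P_u(|\langle\varphi,T\varphi'\rangle|>t)\le C\lambda\|\varphi\|\|\varphi'\|/t. \tag{2.6}$$

## III. The Spectrum Without Interaction

We describe the one-particle states in Sec. III A and the pair levels in Sec. III B. Section III C contains bounds that are uniform in $\lambda$.

### A. One-particle states

Fix $\theta>0$, small in terms of $I$. An index $a$ is *bulk* if $\theta\le k_a\le\pi-\theta$. For such $a$ define $\beta_a$ and $\Delta_a$ by
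$$E_a=-2\cos k_a+2\pi\beta_a\sin k_a/N,\qquad \Delta_a=N\min_{c\ne a}|E_c-E_a| .$$
Let $A_a(r)$ be the coefficient of $\sqrt{2/N}\sin(k_{a+r}x)$ in $\psi_a$. We identify a real sequence $A$ with the function $\sum_rA(r)\zeta_r(y)$ on $[0,1]$, where $\zeta_r(y)=e^{i\pi ry}$. Products such as $A_aA_b$ are products of functions. Let $B_N(y)$ interpolate $N^{-1/2}\sum_{x\le yN}V_x$, and write $\hat B(y)=B(y)-yB(1)$.

**Lemma 1.** *(a) The variables $\beta_a$, $1/\Delta_a$ and $(1+|r|)A_a(r)$ are bounded in every $L^p$, uniformly in $N$, $r$ and bulk $a$.*

*(b) Take finitely many indices with $k_a\to k\in I$ and mutual distances tending to infinity. Then $B_N$ and the pairs $(\beta_a,A_a)\in\mathbb R\times\ell^2$ converge jointly in law. Given the limit $B$, the pairs are independent copies of a pair $(\beta,A)$ with independent components. The variable $\beta$ is Gaussian, with mean $\alpha B(1)/\pi$ and variance $\alpha^2/2\pi^2$. The law of $e^{i\alpha\hat B}A$ depends only on $\alpha$. It has a positive density, bounded in $L^2$, with respect to the law of $e^\Gamma/\|e^\Gamma\|$, where*
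$$\Gamma=\frac{\alpha}{\sqrt2\pi}\sum_{r\ne0}\frac{Z_r}{|r|}\zeta_r \tag{3.1}$$
*and the $Z_r$ are independent standard real Gaussians. The profile $\varrho_a$ converges jointly to $|A|^2dy$.*

*Proof.* Write the Dirichlet solution at energy $-2\cos k+\pi v\beta/N$ as $\operatorname{Im}(e^{ikx}Y_x)$, with $Y_1=1$ and
$$Y_{x+1}-Y_x=-i\big(\alpha N^{-1/2}V_x-\pi\beta/N\big)\big(Y_x-e^{-2ikx}\overline{Y}_x\big). \tag{3.2}$$

(a) Burkholder's and Gronwall's inequalities bound all moments of the transfer matrices of (3.2), maximized over $x$. The bound is uniform for bulk $k$ and bounded complex $\beta$. By analyticity it also holds for the supremum over an energy interval of length $1/N$.

At $\beta=0$, the phase $\arg Y_N$ is a martingale plus a remainder $O(N^{-1}\sum V_x^2)$, so it has bounded moments. The oscillation theorem then bounds the tails of $\beta_a$. The energy derivative of the phase is at most $N$ times a power of the transfer matrix norm. Summing over the possible intervals containing $E_a$ bounds the moments of $1/\Delta_a$.

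Finally,
$$(E_a+2\cos k_{a+r})A_a(r)=\sqrt2\,\sigma N^{-1}\sum_xV_x\psi_a(x)\sin(k_{a+r}x).$$
With the Dirichlet solution at a fixed energy in place of $\psi_a$, the sum is a martingale and is analytic in the energy. The same interval argument bounds the right side by $C/N$ in $L^p$. Together with $|A_a(r)|\le1$ and the bound on $\beta_a$, this proves (a).

(b) The sums $N^{-1/2}\sum_{x\le yN}V_xe^{-2ik_ax}$ converge to independent complex Brownian motions $Z$, which are also independent of $B$. By the convergence theorem for equations driven by martingales [21], Eq. (3.2) converges to
$$dY=i\pi\beta Y\,dy-i\alpha(Y\,dB-\overline Y\,dZ).$$
The moment bounds and analyticity make this locally uniform in $\beta$. The eigenvalue is the solution of $\arg Y(1)=0$, and
$$\partial_\beta\arg Y(1)=\pi\int_0^1|Y|^2\big/|Y(1)|^2>0 .$$
This proves joint convergence and conditional independence.

At fixed $\beta$, Itô's formula gives
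$$\log Y=i\pi\beta y-i\alpha B+\alpha(B_1+iB_2)/\sqrt2+\alpha^2y/2,$$
with standard Brownian motions $B_1,B_2$ independent of $B$ and of each other. Multiplying $Y$ by $e^{-i\vartheta y}$ shifts $\beta$ and rotates $dZ$. We may therefore impose $\arg Y(1)=\vartheta$, undo this shift, and average over $\vartheta$.

Now change variables from $\vartheta$ to $\beta$. The eigenfunction is then $Y$ with its linear phase removed, weighted by $\int|Y|^2/|Y(1)|^2$. The eigenvalue is given by $\pi\beta=\alpha B(1)-\alpha B_2(1)/\sqrt2$. The weight involves only $B_1$, and $B_2(1)$ is independent of $\hat B_2$. Remove the drift by the Cameron–Martin formula, and expand $B_1$ in cosines and $\hat B_2$ in sines. This gives (3.1). ∎

Let $\omega_m(x)=\sqrt{2/N}\cos(\pi mx/N)$. We append the sites $0$ and $N$ with weight $1/2$, so that the $\omega_m$ with $0<m<N$ are orthonormal. For $c<d$,
$$\phi_l=\varphi_l+\chi_l,\qquad\varphi_l=-\sum_r(A_cA_d)(r)\,\omega_{c+d+r},\qquad\chi_l=\sum_r(\overline{A}_cA_d)(r)\,\omega_{d-c+r}. \tag{3.3}$$
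For $c=d$ there is a factor $2^{-1/2}$. The two terms describe parallel and head-on collisions. For bulk $c,d$, Lemma 1(a) gives
$$\|\langle\phi_l,\omega_m\rangle\|_{L^p}\le C_p\frac{\log(2+R)}{1+R}, \tag{3.4}$$
where $R$ is the distance modulo $2N$ between $\{\pm m\}$ and $\{c+d,\,d-c\}$. The corresponding bound holds for each term of (3.3).

A level is *on the shell* if $|E_c+E_d-E|\le\theta$. The other levels contribute $O(N^{-1/2})$ to $\|g\|$, since $\|\Phi\|^2=N$.

If a shell level has a non-bulk index $c$, then $k_c$ is near zero and $d$ is bulk, with $\cos k_d\approx2\cos k-1$. Hence $k_d\pm k_c$ stays away from $0$ and $2k$. From $\|(h|_{V=0}-E_c)\psi_c\|\prec N^{-1/2}$ and Cauchy–Schwarz, the sine coefficients of $\psi_c$ have $\ell^1$ norm $\prec N^{3/8}$. The potential has matrix elements $\prec N^{-1}$ in the sine basis. So the coefficients at a fixed distance from the wave number $k_c$ are $\prec N^{-5/8}$. For these levels,
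$$\|\phi_l\|\prec1,\qquad|\langle\phi_l,\omega_m\rangle|\prec N^{-5/8}\quad\text{if }m=o(N)\text{ or }m-m_E=o(N). \tag{3.5}$$

### B. Pair levels

In this subsection $\lambda$ is fixed. The *mark* of $j=(a,b)$ is
$$\mathfrak m_j=(n_j,\kappa_j,A_a,A_b),\qquad n_j=\lfloor m_E\rfloor-a-b,\qquad\kappa_j=(b-a)/\sqrt N .$$
For bounded $n_j$, Taylor expansion gives
$$\varepsilon_j/\sqrt N=\pi v\big(\beta_a+\beta_b+c_E\kappa_j^2-n_j-\{m_E\}\big)+o(1),\qquad c_E=\pi|E|/(8v).$$
Let $\mathbb P_B$ be the conditional law of $A$ in Lemma 1, and let $\mathsf p$ be the conditional density of $\beta+\beta'$. Evaluating both at $B=B_N$, define a measure on marks by
$$\nu=\frac1{2\pi v}\sum_n\delta_n\otimes\mathsf p(n+\{m_E\}-c_E\kappa^2)\,1_{0<\kappa\le\lambda}\,d\kappa\otimes\mathbb P_B\otimes\mathbb P_B .$$
Its mass is of order $\lambda$, with expectation $|\mathcal S|/(N^{3/2}|J|)+o(1)$.

For events $\mathcal B_j$ that depend only on $V$, integration over $E$ gives
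$$\mathbb E\,\#\{j\in\mathcal S:|\varepsilon_j|\le\Lambda,\ \mathcal B_j\}\le C\Lambda N^{-3/2}\sum_{j\in\mathcal S}\mathbb P(\mathcal B_j). \tag{3.6}$$
We can therefore discard improbable levels, as well as those with small $\kappa$.

To move a single level we use the *slide*
$$V\mapsto V+tN^{-1/2}W,\qquad W(x)=\cos(\pi(2a+r)x/N), \tag{3.7}$$
with a fixed integer $r$. It is a Gaussian translation of size $O(t)$. Put $W_{cc'}=\langle\psi_c,W\psi_{c'}\rangle$. For $c-a=o(N)$,
$$N\partial_tE_c=\sigma W_{cc},\qquad W_{cc}=-\tfrac12(A_c^2)(2a-2c+r)+o(1). \tag{3.8}$$
Perturbation theory bounds $\|\partial_t\psi_c\|$ and $N|\partial_t^2E_c|$ by $C/\Delta_c$.

**Lemma 2.** *Let $F(x,\mathfrak m)$ be bounded and continuous, and let it vanish for large $|x|$. As $N\to\infty$ and then $\Lambda\to\infty$,*
$$\Lambda^{-1}\sum_{j\in\mathcal S}F(\varepsilon_j/\Lambda,\mathfrak m_j)-\int F\,dx\,d\nu\to0\quad\text{in probability.}$$
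*For fixed $\Lambda$, the number of $j\in\mathcal S$ with $|\varepsilon_j|\le\Lambda$ is uniformly integrable.*

*Proof.* By (3.6), tightness and a partition of unity, we may take $F=F_1(x)F_2(\mathfrak m)$ Lipschitz. We may also assume that $F_2$ is supported on one value of $n$, on $\kappa\ge\delta$, and on small $\ell^2$ balls for $A_a$ and $A_b$. Let $F_j$ be $F_2(\mathfrak m_j)$ times a Lipschitz cutoff that removes small $\Delta_a,\Delta_b$. Choose $r$ such that $(A_a^2)(r)$ stays away from zero on the ball.

Fix $E$, and put $x_j=\varepsilon_j/\sqrt N$ and
$$S_\rho=N^{-1/2}\sum_j\rho^{-1}F_1(x_j/\rho)F_j .$$
The sum has $O(\sqrt N)$ terms, and we need it at $\rho=\Lambda/\sqrt N$.

Let $|a-a'|$ exceed a large constant, and condition on the part of $V$ orthogonal to the slides of $j$ and $j'$. On the support of $F_jF_{j'}$, the map $(t,t')\mapsto(x_j,x_{j'})$ has a diagonally dominant Jacobian by (3.8). Its second derivatives are bounded. Change variables on small squares and sum with the Gaussian weight. It follows that the law of $(x_j,x_{j'})$, weighted by $F_jF_{j'}$, has a uniformly bounded Lipschitz density.

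The same holds for a single $x_j$, which controls the terms with bounded $|a-a'|$. Hence
$$\limsup_{N\to\infty}\mathbb E_V(S_{\Lambda/\sqrt N}-S_\rho)^2\le C_F(\rho+1/\Lambda).$$
With (3.6), this also gives uniform integrability. For fixed $\rho$, remove the cutoff by (3.6) and apply Lemma 1(b) to pairs of terms. This proves the law of large numbers for $S_\rho$. Letting $\rho\to0$ gives $\nu$. ∎

For $l=(c,d)$ put $R_{jl}=\min(|c-a|,\,|d-a|,\,|d-c-b+a|)$.

**Lemma 3.** *Fix $\delta,\Lambda>0$. With probability tending to one, every $j\in\mathcal S$ with $\kappa_j\ge\delta$ and $|\varepsilon_j|\le\Lambda$ satisfies*
$$\sum_{l\ne j}\frac1{(1+R_{jl})(1+|\varepsilon_l|)}\le N^{-1/30}, \tag{3.9}$$
*where the sum runs over shell levels with bulk indices.*

*Proof.* We first exclude levels $l\ne j$ with $|c-a|+|d-b|\le N^{1/20}$ and $|\varepsilon_l-\varepsilon_j|\le N^{1/4}$. By (3.6) it suffices to do so for each $j$ with probability tending to one. The case $c=a$ is excluded by the bound on $1/\Delta_b$.

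We claim that, with probability as close to one as desired, every other $c$ in this range admits a bounded $r$ for which $|W_{aa}-W_{cc}|$ is bounded below. For large $|c-a|$ this follows from (3.4), a union bound, and $A^2\ne0$. For bounded $c-a$, pass to a joint limit. Failure for all $r$ would give $A_a^2=(\zeta_{c-a}A_c)^2$. The limit functions are continuous and nowhere zero, so $A_a=\pm\zeta_{c-a}A_c$. This contradicts $\psi_a\perp\psi_c$.

Since $W_{bb}$ and $W_{dd}$ are $o(1)$, a change of variables along the slide bounds the probability for each $l$ by $N^{-1/4+o(1)}$. There are $O(N^{1/10})$ choices of $l$, so all are excluded.

Now consider (3.9). For a given value of $c$, $d$ or $d-c$, the number of levels with $|\varepsilon_l|\le x\sqrt N$ is $\prec1+x$. The levels with $|\varepsilon_l|\ge N^{1/4}/2$ therefore contribute $\prec N^{-1/4}$.

For the others, energy conservation and the preceding exclusion give $R_{jl}\ge N^{1/25}$ and $d-c\le C_\lambda(R_{jl}+\sqrt N)$. Their contribution is at most
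$$C_\lambda N^{1/2-1/25}\sum_l\frac1{(\sqrt N+d-c)(1+|\varepsilon_l|)}.$$
Its average over $E$ is $O(N^{-1/25}\log^2N)$. ∎

### C. Sums over levels

Let $\lambda\ge2$ and $\bar n=\lceil C_0\lambda^2\rceil$, where $C_0\ge10\max c_E$. Divide $J$ into cells on which $m_E$ varies by about $\bar n/10$. Let $E_*$ be the center of a cell, and define the shell with respect to $E_*$.

Let $P$ project onto the $\omega_m$ with $|m-m_{E_*}|\le\bar n$. Let $\mathcal L$ be the set of shell levels with $|c+d-m_{E_*}|\le\bar n$. Let $\chi_l'$ be the sum for $\chi_l$ in (3.3) restricted to $|r|\le\bar n$, and put
$$\rho_l=(1-P)\phi_l-\chi_l'\quad(l\in\mathcal L),\qquad\rho_l=P\phi_l\quad(l\notin\mathcal L).$$

For weights $b_l\ge0$ that depend on $V$ and the cell, define
$$\Sigma[b]=\limsup_{N\to\infty}\max_{\rm cells}N^{-1/2}\,\mathbb E\sum_{\rm shell}\frac{b_l}{\bar n+N|E_c+E_d-E_*|}.$$
Let $z=i\eta$, $\Lambda\ge2\eta$ and $\|K_l\|_1\le b_l$. Averaging over $E$ in a cell gives, up to $o(1)$,
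$$\mathbb E\sum\frac{b_l}{|\varepsilon_l-z|^2}\le\frac{C\Sigma[b]}\eta,\qquad\mathbb E\sum_{|\varepsilon_l|\le\Lambda}\frac{b_l}{|\varepsilon_l-z|}\le C\Sigma[b]\log\frac\Lambda\eta, \tag{3.10}$$
$$\mathbb E\,\#\Big\{i:s_i\Big(\sum\frac{K_l}{\varepsilon_l-z}\Big)>t\Big\}\le\frac{C\Sigma[b]}t. \tag{3.11}$$
For (3.11), apply (2.5) to the levels within one cell length of the cell, and the triangle inequality in trace norm to the rest.

**Lemma 4.** *We have*
$$\Sigma\big[\|\phi_l\|\|P\phi_l\|+1_{l\in\mathcal L}(1+\|\phi_l\|^2)\big]\le C\lambda,\qquad\Sigma\big[(\|\phi_l\|+\|\rho_l\|)\|\rho_l\|\big]\le C\log\lambda .$$

*Proof.* Non-bulk levels contribute nothing, by (3.5). Lemma 1(a) lets us use the clean energies in the denominators. Fix $n=m_{E_*}-c-d$. The sum over $d-c$, including the factor $N^{-1/2}$, is at most
$$C(\bar n+|n|)^{-1/2}\log(2+|n|/\bar n),$$
because the energy has a nondegenerate minimum at $d=c$.

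On the shell, $k_d-k_c$ stays away from $2k$. By (3.4), the $L^p$ norm of $\|\rho_l\|$ is therefore at most $C(1+||n|-\bar n|)^{-1/2}\log\lambda$ for $|n|\le2\bar n$. Beyond that range it is at most $C\bar n^{1/2}|n|^{-1}\log|n|$. Summing over $n$ proves both bounds. ∎

## IV. Inserting a Level

We now compare actual levels with independent levels added to the system. The parameter $\lambda$ is fixed.

Let $\iota$ send $\zeta_r$ to $-\omega_{\lfloor m_E\rfloor+r}$ for $|r|\le N^{1/4}$, and to zero otherwise. To *insert* a level $(\varepsilon,\mathfrak m)$, with $\mathfrak m=(n,\kappa,A,A')$, is to adjoin a basis vector with energy $\varepsilon$ and contact vector
$$\varphi(\mathfrak m)=\iota(\zeta_{-n}AA').$$
On this vector $q$ takes the value $f(|A|^2dy,|A'|^2dy)$ minus its mean under $\mathbb P_B\otimes\mathbb P_B$. The counterpart of $\varepsilon$ for an actual level is the Hartree-shifted energy $\tilde\varepsilon_j=\varepsilon_j+u\|\chi_j\|^2$.

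Consider one or two distinguished levels. A *local observable* is a bounded continuous function of their energies $\tilde\varepsilon_j$, their marks, and finitely many numbers $\langle e_j,\mathsf w\,e_{j'}\rangle$. Here $\mathsf w$ is a product of copies of $q$, $G(z)$ and $G^\circ(z)$ at fixed nonreal points $z$.

**Proposition 5.** *Let $s\in\{1,2\}$, and let $\mathcal O\ge0$ be a local observable with compact support in the energies. Then*
$$\mathbb E\sum_{j_1,\dots,j_s\in\mathcal S\ {\rm distinct}}\mathcal O\ \ge\ \mathbb E\int\mathcal O^{\rm ins}\prod_{i=1}^sd\varepsilon_i\,\nu(d\mathfrak m_i)-o(1). \tag{4.1}$$

*Proof.* We may restrict the marks to bounded $n$ and to $\kappa\ge\delta$.

*Step 1: head-on collisions.* Let $j$ have bounded $\varepsilon_j$, and remove it. By (3.4), (3.5), Lemma 3 and $\mathbb E\sum_l(1+|\varepsilon_l|)^{-1}\le C\sqrt N\log N$, we have
$$\|g^\circ\omega_{b-a+r}\|=o(1)\quad\text{for each fixed }r. \tag{4.2}$$
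Now use $T^\circ\omega=u\omega-uT^\circ g^\circ\omega$. The error term and the tails in $r$ are controlled by (2.6). Together with (2.3), this gives
$$\langle\phi_j,T^\circ\phi_{j'}\rangle=\langle\varphi(\mathfrak m_j),T^\circ\varphi(\mathfrak m_{j'})\rangle+u\|\chi_j\|^2\delta_{jj'}+o(1),\qquad M^\circ\phi_j=M^\circ\varphi(\mathfrak m_j)+o(1).$$
For $j\ne j'$ we have used that $R_{jj'}\to\infty$, by Lemma 3.

Let $\omega,\omega'$ range over the modes within a large fixed distance of $m_E$. Let $\mathcal D^\circ$ consist of $E,\{m_E\},u,B_N$ and the required numbers $\langle\omega,T^\circ\omega'\rangle$ and $\langle M^\circ\omega,\mathsf wM^\circ\omega'\rangle$, with $\mathsf w$ a product of $q$ and $G^\circ$. These data are tight by (2.6). Let $\mathcal D$ be the same data for the full system.

By (2.4), $\mathcal O$ is a continuous function of $(\tilde\varepsilon,\mathfrak m,\mathcal D^\circ)$, up to an error that is arbitrarily small in probability. Likewise, $\mathcal O^{\rm ins}$ is the same function of $(\varepsilon,\mathfrak m,\mathcal D)$.

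*Step 2: a short slide leaves $\mathcal D^\circ$ unchanged.* Put $t=\vartheta/\sqrt N$ in (3.7), with $\vartheta$ bounded. Then $\partial_\vartheta\mathsf H=\mathsf W:=\sigma(W\otimes1+1\otimes W)$. All $\varepsilon_l$ move by $O(1)$, so (3.9) persists up to a constant.

The gap bound and the Schur test show that the bulk eigenbasis rotates by $\prec N^{-1/2}$ in norm. Hence $q$ and the marks change by $o(1)$. Differentiation gives
$$\partial_\vartheta G^\circ=-G^\circ\mathsf WG^\circ-\sum_j\big(G^\circ\dot e_jw_j^T+w_j\dot e_j^TG^\circ\big).$$
The sum is negligible by (2.6).

Let $\Theta$ be a smooth function of $h\otimes1+1\otimes h-E$ that equals one near zero and has small fixed support. The resolvent identity gives $\|(1-\Theta)G^\circ\|=O(N^{-1/2})$. So only $\Theta\mathsf W\Theta$ matters.

At $V=0$, the operator $W$ shifts a wave number by $\pm2k+o(1)$. It nearly conserves energy only at wave numbers near $k$ or $\pi-k$. The second case would require the partner to have energy near $3E/2<-2$, which is impossible. Smooth functions of these Hamiltonians change by $\prec N^{-1/2}$ when $V$ is switched on. Up to an operator of that norm, $\Theta\mathsf W\Theta$ thus connects only shell levels with both wave numbers near $k$.

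For such levels, (2.3) and (2.6) bound the $u$-averaged norm of their contribution by
$$N^{o(1)}\sum_{l,l'\ne j}\frac{|\mathsf W_{ll'}|}{|\varepsilon_l-z||\varepsilon_{l'}-z|}. \tag{4.3}$$
The levels $l,l'$ differ in at most one index, say $c$ and $c'$. We have $|W_{cc'}|\prec(1+|c+c'-2a|)^{-1}$ and $\sqrt N|c-c'|\prec|\varepsilon_l-\varepsilon_{l'}|$. Sum over the index belonging to the larger denominator. This bounds (4.3) by $N^{o(1)}$ times the sum in (3.9). Therefore $G^\circ$ changes by $o(1)$ in norm.

The same proof applies after adjoining finitely many levels with energy zero and contact vectors $\omega$. By (2.4), the enlarged resolvent determines $\langle\omega,T^\circ\omega'\rangle$ and $M^\circ\omega$ continuously. Hence $\mathcal D^\circ$ changes by $o(1)$.

*Step 3: averaging.* By a partition of unity, choose $r$ so that $\mathsf v=-\sigma(A_a^2)(r)/2$ stays away from zero on the support of $\mathcal O$. The slide adds $\vartheta\mathsf v+o(1)$ to $\tilde\varepsilon_j$. It moves a second distinguished level by $o(1)$.

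Its Radon–Nikodym factor differs from one by $\prec N^{-1/2}$. We may therefore slide each distinguished level in each term on the left of (4.1), and average over $|\vartheta|\le\Lambda$. For levels with $|\varepsilon_j|\le(1-\delta)\Lambda|\mathsf v|$ and large $\Lambda$, this average is the integral of $\mathcal O$ over the energy, divided by $2\Lambda|\mathsf v|$.

All but a small fraction of these levels have large $|\varepsilon_j|$. For them, (2.4) and (2.6) show that $\mathcal D^\circ$ is close to $\mathcal D$ in probability. Now apply Lemma 2, using a finite net for the tight variable $\mathcal D$. The sum over levels becomes the integral over $\nu$. Since $\mathcal O\ge0$, all exceptional terms and events may be discarded. Letting $\Lambda\to\infty$ and $\delta\to0$ proves (4.1). ∎

We will sample a level according to its local level density. For $z=i\eta$, define
$$\mathbf E\,\mathcal O=\frac{N^{3/2}|J|}{\pi|\mathcal S|}\,\mathbb E\sum_{j\in\mathcal S}\operatorname{Im}G_{jj}\;\mathcal O, \tag{4.4}$$
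and call the corresponding measure $\mathbf P$. Its mass is at most one.

For an inserted level, $\pi^{-1}\operatorname{Im}G_{jj}\,d\varepsilon$ is a Cauchy probability law, so the inserted version of $\mathbf P$ has mass $1+o(1)$. Inequality (4.1) is therefore an asymptotic equality for these measures. *Under $\mathbf P$, local observables may be computed with an inserted level.*

By (2.6), $\varepsilon_j/\lambda$ is tight under $\mathbf P$, uniformly in $\lambda$ if $\eta\le\lambda$. By Lemma 2, events whose probability vanishes as $N\to\infty$ also have vanishing $\mathbf P$-measure.

## V. Large $\lambda$

From now on $z=i\eta$ and $\eta=\gamma\lambda$, with $\gamma\le1$. Limits are taken in the order of (2.2). We estimate matrix elements in Sec. V A and show in Sec. V B that product states decay. Loss of memory is proved in Sec. V C and converted into the trace-norm statement in Sec. V D.

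### A. Matrix elements of an inserted level

Let $X=e^{\sqrt2\Gamma}$. By Lemma 1, the law of $AA'$ has a uniformly integrable density with respect to that of $e^{-2i\alpha\hat B}X$ times a normalization factor. This factor is tight in $(0,\infty)$. Tightness statements about $X$ therefore transfer to inserted levels.

For a bounded real-linear map $\mathsf L$ from $\ell^2$ to a Euclidean space, put
$$\mathcal N^2=\sum_r\frac{\|\mathsf L(\zeta_rX)\|^2}{1+r^2},\qquad[\mathsf L]^2=\mathbb E\,\mathcal N^2 .$$

**Lemma 6.** *The ratio $\|\mathsf LX\|/[\mathsf L]$ is tight in $(0,\infty)$, uniformly in $\mathsf L\ne0$ and $E\in J$.*

*Proof.* Let $D$ be the gradient in the variables $Z_r$. We have $\partial X/\partial Z_r=\alpha\zeta_rX/(\pi|r|)$. The convolution of $(1+r^2)^{-1}$ with itself is at most $C(1+r^2)^{-1}$. Hence $\|D\mathcal N\|\le C\mathcal N$. Gaussian concentration for $\log\mathcal N$ shows that $\mathcal N/[\mathsf L]$ is tight in $(0,\infty)$. Also $\|\mathsf LX\|\le\mathcal N$.

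For the lower bound, first let $Y=\mathsf LX$ be a real number. The same formulas give
$$c(\mathcal N^2-Y^2)\le\|DY\|^2\le C\mathcal N^2,\qquad\|D^2Y\|_2\le C\mathcal N .$$
The vector field $DY/\mathcal N$ thus has Gaussian divergence bounded in $L^2$. The derivative of $Y/\mathcal N$ along it is bounded below wherever $|Y|/\mathcal N$ is small. Integrate by parts against $Y/\mathcal N$ truncated at $\pm\delta$. This gives $\mathbb P(|Y|\le\delta\mathcal N)\le C\delta$.

In general, apply this to $\mathsf g^T\mathsf L$, where $\mathsf g$ is an independent standard Gaussian vector. The nonnegative Gaussian quadratic form $[\mathsf g^T\mathsf L]^2$ has mean $[\mathsf L]^2$, and it is below $\delta^2[\mathsf L]^2$ with probability $O(\delta)$. Moreover $\mathbb E_{\mathsf g}|\mathsf g^T\mathsf LX|^2=\|\mathsf LX\|^2$. These two facts give the claim. ∎

Let $n$ be uniform among the integers in $[0,c_E\lambda^2]$, and let $n'$ be any integer in that range. Take inserted vectors $\varphi,\varphi'$ with these indices and independent shapes. We claim that
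$$\lim_{\delta\to0}\ \limsup_{\lambda\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\Big(|\langle\varphi,T\varphi'\rangle|\le\frac{\delta\lambda}{1+|n-n'|}\Big)=0, \tag{5.1}$$
uniformly in the choice of $n'$.

Put $\bar\varphi_n=\iota(\zeta_{-n}e^{-2i\alpha\hat B}\,\mathbb EX)$. By definition, $[\mathsf L]\ge(1+r^2)^{-1/2}\|\mathsf L(\zeta_r\mathbb EX)\|$. Apply Lemma 6 first to $\varphi'$ and then to $\varphi$. This reduces (5.1) to a lower bound in probability on $|\langle\bar\varphi_n,T\bar\varphi_n\rangle|/\lambda$.

By (3.11) and Lemma 4, $g$ has norm at most $K/\lambda$ on a subspace of $\operatorname{Ran}P$ whose mean codimension is at most $C\lambda^2/K$. The function $\mathbb EX$ is bounded above and below, so the $\bar\varphi_n$ satisfy Bessel's inequality with a uniform constant. They lie in $\operatorname{Ran}P$ up to an error that vanishes as $\lambda\to\infty$. With probability tending to one as $K\to\infty$, half of the squared norm of $\bar\varphi_n$ therefore lies in that subspace.

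On this event, $F(w)=\langle\bar\varphi_n,(w+g)^{-1}\bar\varphi_n\rangle$ satisfies
$$-\operatorname{Im}F(i/\lambda)\ge\lambda^{-1}\big\|\big((i/\lambda+g)^{-1}\big)^*\bar\varphi_n\big\|^2\ge c\lambda/K^2 .$$
The function $1/F$ maps the upper half plane to itself. Kolmogorov's inequality for harmonic measure at $i/\lambda$ gives $\mathbb P_u(|F(1/u)|\le\delta\lambda)\le CK^2\delta$. This proves (5.1).

### B. Local level density

For one distinguished level, (2.3) and (2.4) give $\eta\operatorname{Im}G_{jj}\le\|w_j\|^{-2}$. The next lemma therefore says that the local level density has no atoms on the scale $\eta$.

**Lemma 7.** *For every $K$, we have $\mathbf P(\|w_j\|\le K)\to0$ in the limit of (2.2).*

*Proof.* The Ward identity gives
$$\mathbb E\sum_{j\ne j'\in\mathcal S}\eta|G_{jj'}|^2\le\mathbb E\sum_{j\in\mathcal S}\operatorname{Im}G_{jj}\le C\lambda. \tag{5.2}$$

Insert two levels with $\|w_j\|,\|w_{j'}\|\le K$. In (2.4) write $t=\mathsf A_{jj'}$ and $d=\mathsf A_{j'j'}$. We have $0<-\operatorname{Im}\mathsf A\le2K^2\eta$ and $G_{jj'}=-tG_{jj}/d$. Moreover $1/G_{jj}$ is the quadratic form of $\mathsf A$ at the vector $(1,-t/d)$. If $|t|\ge2K^2\eta$, it follows that
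$$\iint\eta|G_{jj'}|^2d\varepsilon\,d\varepsilon'\ge\int\frac{\pi|t|^2\,d\varepsilon'}{2K^2(|d|^2+|t|^2)}\ge\frac{2|t|}{K^2}. \tag{5.3}$$
At fixed $\lambda$ the entries of $\mathsf A$, apart from the energies, are tight. A compact energy cutoff therefore retains half of this bound with probability as close to one as desired.

Suppose the lemma fails. Then, for arbitrarily small $\gamma$, an inserted level satisfies $\|w\|\le K$ with probability at least some fixed $p>0$. We may take its index $n$ uniform in $[\delta_0\lambda^2,(c_E-\delta_0)\lambda^2]$ for a fixed $\delta_0>0$. Each such index has $\nu$-mass of order $1/\lambda$, with probability tending to one.

Divide this range into blocks of length $R$, where $R$ exceeds a large constant. Choose $n,n'$ independently from one random block. By Cauchy–Schwarz, both levels satisfy $\|w\|\le K$ with probability at least $p^2-o_\lambda(1)$. By (5.1), we retain probability $p^2/2$ after also requiring
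$$|n-n'|\ge p^2R/10,\qquad|t|\ge\delta\lambda/R,$$
with $\delta$ independent of $R$ and $\gamma$.

If $R\le\delta/(2K^2\gamma)$, then (5.3) applies. By Proposition 5, these pairs contribute at least
$$c\,(\lambda^2R)\,\lambda^{-2}\,(\lambda/R)=c\lambda$$
to (5.2), where $c>0$ is independent of $R$ and $\gamma$. The number of disjoint scales $R$ tends to infinity as $\gamma\to0$. This contradicts (5.2). ∎

### C. Loss of memory

Put $\tau=N^{3/2}/(2\eta)$. Let $\mu$ be the expectation of the measure that gives mass $|\langle\Psi,q\Psi'\rangle|^2/|\mathcal S|$ to the difference $\Omega$ of the corresponding eigenvalues of $\mathsf H$. Its total mass is at most one, and
$$\frac{\mathbb E\|\bar q_\tau\|_2^2}{|\mathcal S|}=\int\frac{4\eta^2}{4\eta^2+\Omega^2}\,\mu(d\Omega). \tag{5.4}$$

**Lemma 8.** *The quantity (5.4) tends to zero in the limit of (2.2).*

*Proof.* Fix $\gamma_0\le1$ and put $\eta_0=\gamma_0\lambda$. In this proof, "negligible" refers to the limit of (2.2) at fixed $\gamma_0$. Define
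$$\xi=\frac{G(z)e_j}{\|G(z)e_j\|},\qquad Q=\eta_0^2\,G(i\eta_0)\,q\,G(-i\eta_0),\qquad\mathcal U=(\mathsf H-z)G(\bar z).$$
The operator $Q$ is a Hermitian contraction and $\mathcal U$ is unitary. Under $\mathbf P$, the mean spectral measure of $\xi$ for $\mathsf H$ is the Cauchy law of width $\eta$, up to $o(1)$.

Integration over $E$ shows that (5.4) equals $\mathbf E\,q_j\langle\xi,q\xi\rangle+o(1)$. It thus differs negligibly from $\mathbf E\,q_j\langle\xi,Q\xi\rangle$. Extending the sum in (4.4) to all levels and integrating over $E$ also gives
$$\mathbf E\|[Q,\mathcal U]\xi\|^2\le C\mathcal E,\qquad\mathcal E:=\int\min\Big(\frac{\Omega^2}{\eta^2},1,\frac{\eta_0^2}{\Omega^2}\Big)\mu(d\Omega). \tag{5.5}$$
We show that (5.4) is small whenever $\mathcal E$ is.

*Removing the level from $Q$.* Define $Q^\circ$ using $G^\circ$. As a function of $x=N^{3/2}E$, the difference $\mathsf K=Q-Q^\circ$ has rank at most two. It satisfies $\|\mathsf K\|_2+\eta_0\|\partial_x\mathsf K\|_2\le C$.

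Let $F$ be the spectral projection of $\mathsf H$ onto $[-K\eta,K\eta]$. Apply the one-dimensional Sobolev inequality to $\mathsf K\Psi$ for each eigenvector $\Psi$, and sum over $\Psi$. This gives
$$\int_{|\varepsilon_j|\le K\lambda}\|\mathsf KF\|_2^2\,dx\le C(K,\gamma_0)\,\eta .$$
Hence the event $\{|\varepsilon_j|\le K\lambda,\ \eta\operatorname{Im}G_{jj}\le\delta\}$ contributes at most $C(K,\gamma_0)\delta$ to $\mathbf E\|\mathsf KF\xi\|^2$. Also $\mathbf E\|(1-F)\xi\|^2\le1/K$.

By Lemma 7 and the tightness of $\varepsilon_j/\lambda$, the vector $\mathsf K\xi$ is negligible. The same proof applies to $\mathsf K\mathcal U\xi$. We may thus replace $Q$ by $Q^\circ$ and pass to an inserted level. Then $Q^\circ$ depends neither on its energy nor on its mark.

*An approximate eigenvector.* Write $Q^\circ w_j=\mathcal Qw_j+y$ with $y\perp w_j$. Then $\mathcal Q=\langle\xi,Q^\circ\xi\rangle$. None of $w_j,y,\mathcal Q$ depends on $\varepsilon$. By (2.4), neither does $\mathcal Uy$. Since $G(z)e_j=G_{jj}w_j$, we have
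$$[Q^\circ,\mathcal U]\,G(z)e_j=\overline{G_{jj}}\,(Q^\circ-\mathcal Q)\overline{w_j}-G_{jj}\,\mathcal Uy .$$
The two terms are orthogonal in $L^2(d\varepsilon)$, because $\int G_{jj}^2\,d\varepsilon=0$. With (5.5) and Lemma 7, we conclude that
$$\|(Q^\circ-\mathcal Q)M^\circ\varphi\|\big/\|M^\circ\varphi\| \tag{5.6}$$
is small in probability when $\mathcal E$ is small, up to a negligible error.

*Independence of the shape.* Condition on everything except $A,A'$. Then $M^\circ\varphi$ is a multiple of $\mathsf LX$ for a fixed linear map $\mathsf L$. Divide $[-1,1]$ into intervals $I_i$ of length $\delta$, and put $\mathsf L_i=1_{I_i}(Q^\circ)\mathsf L$.

Since $\sum_i[\mathsf L_i]^2=[\mathsf L]^2$, some $i$ has $[\mathsf L_i]^2\ge\delta[\mathsf L]^2/3$. This index does not depend on $A,A'$. By Lemma 6, $\|\mathsf L_iX\|/\|\mathsf LX\|$ is bounded below in probability, with bounds that depend only on $\delta$.

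The ratio (5.6) is at least $\operatorname{dist}(\mathcal Q,I_i)\|\mathsf L_iX\|/\|\mathsf LX\|$. For small $\mathcal E$, the number $\mathcal Q$ is therefore close to $I_i$ with high probability. But $q_j$ has mean zero over $A,A'$. Hence $\mathbf E\,q_j\mathcal Q$ is small.

We have shown the following. For each $\delta>0$ there is $\delta'>0$, independent of $\gamma_0$, such that $\mathcal E\le\delta'$ forces (5.4) to be at most $\delta$, provided $\gamma$ is small and $\lambda,N$ are large.

*Choice of scales.* Choose $\gamma_0>\gamma_1>\dots>\gamma_s$, with each $\gamma_{i+1}\le\gamma_i/2$ small enough relative to $\gamma_i$ in this sense. The sum of the $s$ corresponding integrands in (5.5) is bounded by an absolute constant. For $s>C/\delta'$, one of the integrals is at most $\delta'$. Since (5.4) decreases with $\eta$, it is at most $\delta$ for all $\gamma\le\gamma_s$. ∎

### D. Completion of the proof

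Smallness in Hilbert–Schmidt norm could be caused by spreading over many levels outside $\mathcal S$. We now exclude this. Let $P'$ project onto all levels with $d-c\le C_1\lambda\sqrt N$, where $C_1$ is a large constant. Its rank is at most $C|\mathcal S|$.

**Lemma 9.** *For fixed $\gamma$, we have $\mathbf E\|(1-P')\xi\|^2\to0$ as $N\to\infty$ and then $\lambda\to\infty$.*

*Proof.* Use the notation of Sec. III C. Put $\Lambda=\lambda^{20}$ and $\mathcal L_0=\{l\in\mathcal L:|\varepsilon_l|\le\Lambda\}$. Let $P_{\mathcal L}$ project onto the levels in $\mathcal L$, and define
$$\tilde P=P+\sum_{l\in\mathcal L_0}\frac{\chi_l'\chi_l'^*}{\|\chi_l'\|^2},\qquad D=(\Phi P_{\mathcal L}-\tilde P\Phi)G_0 .$$
Neither depends on $u$. From $G=G_0-G_0\Phi^*T\Phi G_0$ we get
$$[P_{\mathcal L},G]=M[\tilde P,g]M^T+MD-(MD)^T. \tag{5.7}$$

At fixed $\lambda$, the size of $\mathcal L_0$ and its values of $\log\kappa$ are tight. Lemma 3 and (4.2), applied with a larger $\mathcal S$, therefore hold for its levels. We discard the event of vanishing probability on which the resulting $o(1)$ errors are not small. Then (3.10) and Lemma 4 give
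$$\mathbb E\|D\|_2^2\le C\eta^{-1}\log\lambda+C\lambda/\Lambda .$$

By (4.2), $[\tilde P,g]=K^T-K+o(1)$ in trace norm, where $K=K_1+K_2-K_3$ and
$$K_1=\sum_{l\in\mathcal L}\frac{\rho_l(P\phi_l)^*}{\varepsilon_l-z}+\sum_{l\notin\mathcal L}\frac{(1-P)\phi_l\,\rho_l^*}{\varepsilon_l-z},\qquad K_2=\sum_{l\in\mathcal L\setminus\mathcal L_0}\frac{\chi_l'(P\phi_l)^*}{\varepsilon_l-z},\qquad K_3=\sum_{l\in\mathcal L_0}\frac{\chi_l'\rho_l^*}{\varepsilon_l-z}.$$
We estimate these with Lemma 4.

- The rank of $K_1$ is at most $3\bar n$. By (3.11), its singular values above $1/\lambda$ have mean number at most $C\lambda\log\lambda$. The others have mean sum at most $C\log^2\lambda$.
- In $K_2$, fix $c+d$ and the index $r$ of (3.3). The vectors $\omega_{d-c+r}$ are then orthogonal up to multiplicity two. Hence $\mathbb E\|K_2\|_1\le C\bar n^{5/2}(\lambda/\Lambda)^{1/2}\le C$.
- By (3.10), $\mathbb E\|K_3\|_1\le C\log^2\lambda$.

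An operator $Y=Y_1+Y_2+Y_3$ of norm at most two satisfies $\|Y\|_2^2\le C(\operatorname{rank}Y_1+\|Y_2\|_1+\|Y_3\|_2^2)$. Apply this to $\eta$ times (5.7), and average over $u$ with (2.6). The result is
$$\mathbb E\|\eta[P_{\mathcal L},G]\|_2^2\le C\lambda\log^2\lambda .$$
Under $\mathbf P$, the level $j$ belongs to $\mathcal L$ with probability tending to one. By (4.4), such levels contribute at most $C\eta^{-1}\log^2\lambda$ to $\mathbf E\|(1-P_{\mathcal L})\xi\|^2$, and this tends to zero.

It remains to treat levels of $\mathcal L$ outside the range of $P'$. By (2.3), (2.6) and (3.10),
$$\mathbb E\sum_{l\in\mathcal L\setminus\mathcal L_0}\|Ge_l\|^2\le C\lambda/(\gamma\Lambda).$$
A level of $\mathcal L_0$ with $\kappa>C_1\lambda$ must have $|\beta_c|+|\beta_d|\ge c\kappa^2$. By Lemma 1(a), the expected number of these levels tends to zero. Both sets thus carry a vanishing part of $\xi$. ∎

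*Proof of the Theorem.* Let $\tau=N^{3/2}/(2\eta)$. By Plancherel's theorem, $\mathbf E\|(1-P')\xi\|^2$ is, up to $o(1)$, the time-averaged probability of leaving $\operatorname{Ran}P'$ from a level in $\mathcal S$. Split $\bar q_\tau=P'\bar q_\tau+(1-P')\bar q_\tau$. Cauchy–Schwarz gives
$$\frac{\mathbb E\|\bar q_\tau\|_1}{|\mathcal S|}\le C\Big(\frac{\mathbb E\|\bar q_\tau\|_2^2}{|\mathcal S|}\Big)^{1/2}+\big(\mathbf E\|(1-P')\xi\|^2\big)^{1/2}+o(1).$$
Both terms vanish by Lemmas 8 and 9. For $\tau'\ge\tau$,
$$\bar q_{\tau'}=\frac\tau{\tau'}\,\bar q_\tau+\Big(1-\frac\tau{\tau'}\Big)\overline{(\bar q_\tau)}_{\tau'},$$
so $\|\bar q_{\tau'}\|_1\le\|\bar q_\tau\|_1$. This proves (2.2). ∎

## VI. Summary and Discussion

We have shown that a constant Hubbard interaction delocalizes pairs in the Anderson chain over arbitrarily many one-particle localization lengths. The statement holds at weak disorder, for large $U^2L_1$, on average over $U$, and for the pair states in $\mathcal S$.

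The proof also clarifies the status of the effective Hamiltonian of Refs. [1,3] in this regime. Its independent diagonal entries are justified, in the sense of Proposition 5. Its independent off-diagonal entries of equal size are replaced by overlaps of the rough functions $A_aA_b$, which decay like the inverse momentum mismatch. That slow decay suffices.

The result is qualitative. It does not determine how large $\lambda$ must be for a given $\sigma$, and so it does not decide between the proposed laws for $L_2/L_1$. The set $\mathcal S$ contains a fraction of order $|U|$ of all pair states, namely pairs whose relative velocity can be as small as $|U|$. Finally, the case of fixed $U$ as the disorder vanishes remains open. There the relevant width is comparable to the one-particle level spacing, and the short slides of Sec. IV no longer suffice.
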